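# FoPi: Forecast Picard–Duhamel Integration of Rank-$r$ Trajectories in $O(r+\log N)$ Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard–Duhamel integration replaces time stepping by parallel sweeps, but the number of sweeps can grow linearly with the horizon. We bound the number of sweeps by a different quantity, the approximate rank $r$ of the Hankel matrix of the trajectory. For any recurrence with Lipschitz derivative, our scheme FoPi computes $N$ steps in $O(r+\log N)$ sweeps, evaluating each step map and its Jacobian exactly once. The rank is measured at an accuracy that is inverse polynomial in $N$ and in the smoothness and condition constants. The dependence on $r$ is optimal in the worst case.

It follows that analytic Hamiltonian systems of fixed dimension need only polylogarithmically many sweeps on analytic quasi-periodic Lagrangian tori, whatever the frequencies. The same holds for all small data near a Diophantine elliptic equilibrium, up to exponentially long times. For polynomial Hamiltonians, a compressed variant makes even the total work polylogarithmic in these two cases. Smooth mean-zero periodic KdV solutions of any amplitude need $T^{o(1)}$ sweeps in function space. All results assume exact arithmetic.

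## 1 Introduction

Bizzi et al. (2026) integrate $X'=AX+\varepsilon F(X)$ by sweeps. A sweep evaluates $F$ along a guessed trajectory and then solves a linear recurrence by a parallel scan. Their error bound becomes useful only when the number of sweeps is at least of order $\varepsilon LT$, where $L$ is the Lipschitz constant of $F$. They leave more efficient iterations for strongly nonlinear problems to future work.

The linear growth is real. For $X'=iX+i\varepsilon X$, the $K$th iterate is $e^{it}$ times a polynomial of degree $K$, and such a polynomial cannot follow $\cos\varepsilon t$ through more than $K$ sign changes. Moving the Jacobian into the linear part turns the sweep into a Newton step. Newton's method, however, needs an accurate guess over the whole window. This is a basic difficulty for conservative flows, which never forget an error in phase.

We obtain the guess from the part of the trajectory that is already computed. A linear filter fitted to the past predicts a long stretch of the future and loses, up to polynomial factors, a quarter of the correct digits. One Newton sweep restores them. The length of the stretch is controlled by the rank of the trajectory, which can be small even when the vector field is far from linear.

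Our contributions are:

- We introduce FoPi and prove that it computes a trajectory of approximate rank $r$ in $O(r+\log N)$ sweeps. It needs step maps and Jacobians, but no coarse solver, small parameter, frequencies or first integrals. In the worst case, $r-1$ rounds of evaluations are necessary.
- We show that for polynomial maps of fixed degree, the total work is polynomial in $r$, the dimension and $\log N$, provided the tangent flow and its inverse also have low rank.
- We apply these results to invariant tori, to weakly nonlinear Hamiltonian systems over Nekhoroshev times, to small Klein–Gordon waves with almost any mass, and to KdV.

## 2 Related Work

**Parallel Newton methods.** Newton's method on a whole trajectory goes back at least to Bellen and Zennaro (1989) and Chartier and Philippe (1993). Lim et al. (2024) combine it with parallel scans, and our sweep is this known step. Gonzalez et al. (2025) relate its cost to the largest Lyapunov exponent, and their fast regime requires a negative exponent. Hamiltonian flows lie outside that regime.

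**Conservative dynamics.** Saha et al. (1997) use a Picard-type iteration for planetary motion. The parareal estimates of Gander and Hairer (2014) restrict the window length in terms of the accuracy of the coarse solver. Haut and Wingate (2014) and Hippke (2026) use averaged coarse models, and Lin and Zhou (2026) study parareal for nonlinear Schrödinger equations. We know of no earlier black-box guarantee of polylogarithmically many sweeps with near-linear work on tori of arbitrary frequency.

Methods that exploit known structure can already reach long times in several of our examples. They include normal forms, inverse scattering, and the parameterization method for Diophantine tori (de la Llave et al., 2005). We use such structure only in the analysis.

**Forecasting.** Carlberg et al. (2019) build coarse propagators from forecasts based on training simulations. Ruth and Bindel (2024) fit linear filters to orbits of symplectic maps. Fitting a filter to a signal of unknown shift-invariant structure follows Juditsky and Nemirovski (2009). Chen et al. (2016) prove growth estimates for exponential sums without a frequency gap. Our Lemma 6 needs only approximate rank. Its proof combines a determinant bound, in the spirit of Szegő's prediction theory, with the perturbed circulants of Bini (1984).

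**Compression in time.** Theorem 3 uses tensor trains (Oseledets, 2011) on the binary digits of the time index (Khoromskij, 2011). Dolgov et al. (2012) use this format for linear parabolic problems.

## 3 Method

### 3.1 Background

Let $\mathcal H$ be a real Hilbert space, let $N\ge2$, and consider

$$x_{j+1}=S_j(x_j),\qquad 0\le j<N,$$

with $x_0$ given. For a flow, $S_j$ is the time-one map, whose evaluation is a short-time problem. We fix constants $M,\kappa\ge1$ and assume:

- **(A1)** $\|x_j\|\le1$ for all $j$. This can be arranged by scaling.
- **(A2)** $DS_j$ exists and is $M$-Lipschitz on the ball of radius $1/M$ about $x_j$.
- **(A3)** $\|DS_{j-1}(x_{j-1})\cdots DS_i(x_i)\|\le\kappa$ for $0\le i<j\le N$.

### 3.2 The Rank of a Trajectory

A sequence $x_0,\dots,x_N$ has **$\delta$-rank at most $r$** if there are scalars $\alpha_l(i)$ and vectors $v_l(j)$ such that

$$\Big\|x_{i+j}-\sum_{l=1}^r\alpha_l(i)\,v_l(j)\Big\|\le\delta\qquad(i,j\ge0,\ i+j\le N).\tag{1}$$

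The factors are unknown to the algorithm, and no bound on them is assumed.

For example, suppose that $x_j$ is within $\delta$ of $\sum_{l\le r}\psi_l(j)u_l$, where the scalar functions $\psi_l$ span a translation-invariant space. Then (1) holds. This covers exponential polynomials with arbitrarily close frequencies.

### 3.3 Forecast Picard–Duhamel Integration

Given a guess $y$, split $S_j(x)=A_jx+F_j(x)$ with $A_j=DS_j(y_j)$. A **sweep** evaluates $S_j$ and $DS_j$ at all points $y_j$ of a window simultaneously, and then solves

$$\bar x_{j+1}=A_j\bar x_j+F_j(y_j)\tag{2}$$

by a parallel scan. Set

$$k=1+\lfloor(\ln N)/13\rfloor,\qquad q=40(r+k).$$

**Algorithm 1 (FoPi).** Start with $n=0$ and $\bar x_0=x_0$. While $n<N$:

1. Put $m=\lfloor\min(n,N-n)/(3q)\rfloor$ and $y_n=\bar x_n$. If $m=0$, put $n'=n+1$ and go to step 4.
2. *Fit.* With $J=\{n-qm+1,\dots,n\}$, find $c\in\mathbb R^q$ minimizing
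$$\frac1{|J|}\sum_{j\in J}\Big\|\bar x_j-\sum_{l=0}^{q-1}c_l\,\bar x_{j-(k+l)m}\Big\|^2+\delta^2\|c\|_2^2.\tag{3}$$
3. *Forecast.* Put $n'=n+km$ and $y_j=\sum_lc_l\,\bar x_{j-(k+l)m}$ for $n<j\le n'$.
4. *Sweep.* Solve (2) for $n\le j<n'$, and replace $n$ by $n'$.

### 3.4 Convergence and Error Bounds

**Theorem 1.** *Assume (A1)–(A3). Let $0<\delta\le(2\kappa MN^6)^{-2}$, and suppose the trajectory has $\delta$-rank at most $r$. Then Algorithm 1 returns $\bar x$ with*

$$\max_j\|\bar x_j-x_j\|\le\delta$$

*after $O(r+\log N)$ sweeps, with an absolute implied constant. It evaluates each pair $(S_j,DS_j)$ exactly once. If $\mathcal H=\mathbb R^D$, the remaining arithmetic has total work $O(N(D^3+Dq^3+q^4))$ and depth $O(\log^2(ND))$ per sweep.*

Beyond the rank itself, the nonlinearity enters only through the accuracy at which the rank is measured. If $r$ is unknown, it can be found by doubling and a residual test, with the same order of sweeps (Appendix A).

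The next result shows that the bound is sharp for $r\ge\log N$.

**Theorem 2.** *Let $2\le r\le N$ and $W\ge1$. There is a random smooth map $S$ on $\mathbb R^D$, with $D=O(\log(rW))$, whose orbit from a fixed $x_0$ has $0$-rank at most $r$ and satisfies (A1)–(A3) with $\kappa=1$ and $M=10$. Any randomized algorithm making $r-2$ rounds of at most $W$ queries to $S$ and its derivatives finds $x_{r-1}$ to within $1/8$ with probability at most $1/10$.*

Both proofs are in Appendix A.

### 3.5 Compressed Evaluation

If the linear propagator can also be forecast, the time nodes need not be visited individually.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $S$ be a given polynomial map of $\mathbb R^D$, let $R,N\ge2$, and let $0<\delta\le(RN)^{-C_0}$. Suppose that vectors $x_j$ and invertible matrices $\Phi_j$, with $\Phi_0=I$, satisfy*

$$\|x_{j+1}-S(x_j)\|\le\delta^2,\qquad\|\Phi_{j+1}-DS(x_j)\Phi_j\|\le\delta^2\qquad(0\le j<N).$$

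*Suppose that $\|DS\|,\|D^2S\|\le R$ within distance $1$ of each $x_j$. Finally, suppose that $z_j=(x_j,\Phi_j,\Phi_j^{-1})$ has Euclidean norm at most $R$ and $\delta$-rank at most $r$.*

*Then any $x_j$ can be computed from $x_0$, to within $4N\delta$, in $(r+D+\log N)^{O(1)}$ operations. The exponent depends only on the degree of $S$.*

Here an SVD of a matrix with at most $s$ rows and columns counts as $s^3$ operations. The proof is in Appendix B.

## 4 Applications

Fix $p\ge1$. To *integrate up to $T$*, for an integer $T\ge2$, means to compute the solution at times $0,1,\dots,T$ to within $T^{-p}$, using the time-one map and its derivative. Implied constants are independent of $T$ and $\varepsilon$. Proofs are in Appendix C.

### 4.1 Finite-dimensional flows

**Theorem 4.** *Let $H$ be a real-analytic Hamiltonian with $d$ degrees of freedom. FoPi integrates up to $T$ in $O(\log^dT)$ sweeps in each of the following cases.*

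*(a) The solution is $K(\vartheta_0+t\omega)$, where $K:\mathbb T^d\to\mathbb R^{2d}$ is an analytic Lagrangian embedding that conjugates the flow to a translation. Both $\omega\in\mathbb R^d$ and $T$ are arbitrary.*

*(b) In complex canonical coordinates, $H=\sum\omega_\ell|X_\ell|^2+O(\|X\|^3)$ with $\omega$ Diophantine. The initial state is any point of norm at most $\varepsilon\le\varepsilon_0$, and $T\le\exp(\varepsilon^{-b})$. Here $b,\varepsilon_0>0$ depend only on $H$ and $p$.*

*If $H$ is a polynomial, then in both cases, for large $T$, the state $X(T)$ can be computed to within $T^{-p}$ in $(\log T)^{O(1)}$ operations in total.*

After dividing $X$ by $\varepsilon$, case (b) has the weakly nonlinear form considered by Bizzi et al. The guarantee improves from order $\varepsilon T$ sweeps to a power of $\log T$.

### 4.2 Klein–Gordon and Korteweg–de Vries equations

**Theorem 5.** *For every $\gamma>0$, FoPi integrates up to $T$ in $O(T^\gamma)$ sweeps in each of the following cases.*

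*(a) The equation is $u_{tt}=u_{xx}-m_0u+f(u)$ on $[0,\pi]$ with Dirichlet conditions. The function $f$ is odd and real analytic, $f(u)=O(u^3)$, and $m_0>0$ lies outside a null set. The data are $\varepsilon$ times a fixed pair of smooth odd $2\pi$-periodic functions, $\varepsilon$ is sufficiently small, and $T\le\varepsilon^{-p}$. The space $\mathcal H$ is the odd part of $H^{s+1}\times H^s$, with $s$ sufficiently large depending on $p$.*

*(b) The equation is $u_t+6uu_x+u_{xxx}=0$ on the circle. The datum is any fixed smooth real function of mean zero, $T$ is arbitrary, and $\mathcal H$ is the mean-zero part of $L^2$.*

### 4.3 Discussion

A FoPi sweep uses full Jacobians, so it costs more than the diagonal scan of Bizzi et al. Theorem 5 counts sweeps in function space and does not bound the cost of a spatial discretization. For chaotic orbits, both $\kappa$ and the rank may be large, and Theorem 1 may give no speedup. We have not optimized the constants, and the accuracy required by the proof exceeds double precision at realistic $N$. We make no claim about measured running times.

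## 5 Conclusions

Alternating a fitted linear forecast with one Newton sweep integrates a nonlinear recurrence in a number of sweeps proportional to the approximate rank of its trajectory, plus a logarithm. This gives long-time parallel guarantees for regular conservative motion without damping or a coarse model. It remains open whether the same bound can be reached without full Jacobians.

## Appendix A: Proof of Convergence and Error Bounds

The first lemma says that a bounded sequence of low approximate rank cannot leave zero quickly.

**Lemma 6.** *Let $q\ge40r$ and $0<\eta\le1/3$. Let $f_i$, $|i|<q$, satisfy $|f_i|\le1$, and $|f_i|\le\eta$ for $i<0$. Suppose that the matrix $(f_{a-b})_{0\le a,b<q}$ is entrywise within $\eta$ of a matrix of rank at most $r$. Then*

$$|f_i|\le3q\,40^i\,\eta^{9/10}\qquad(0\le i\le q/40).$$

*Proof.* Put $\theta=1/40$, $\varrho=\eta^{1/q}$ and $g(z)=\sum_{i=0}^{q-1}f_iz^i$. We may assume $g\ne0$.

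For $|z|=\varrho$, let $Z$ be the $q\times q$ lower shift with the additional entry $z^q$ in its upper right corner. Its characteristic polynomial is $\lambda^q-z^q$. The $(a,b)$ entry of $g(Z)$ is $f_{a-b}$ if $a\ge b$, and $z^qf_{q+a-b}$ otherwise.

Thus $g(Z)$ has entries of modulus at most $1$, and it is entrywise within $3\eta$ of a matrix of rank at most $r$. All its singular values are at most $q$, and all but $r$ of them are at most $3q\eta$. Therefore

$$\prod_{\xi^q=1}|g(\xi z)|=|\det g(Z)|\le q^q(3\eta)^{q-r}.$$

Let $u=\ln|g/q|$. Taking logarithms and averaging over $\arg z$ shows that the mean of $u$ on $|z|=\varrho$ is at most $(1-\theta)\ln(3\eta)$.

The function $u$ is subharmonic and nonpositive on the unit disc. At a point of modulus $\theta\varrho$, the Poisson kernel of the disc of radius $\varrho$ is at least $(1-\theta)/(1+\theta)$. Hence

$$u(z)\le\frac{(1-\theta)^2}{1+\theta}\ln(3\eta)\le(1-3\theta)\ln(3\eta)\qquad(|z|=\theta\varrho).$$

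Cauchy's estimate gives $|f_i|\le q(\theta\varrho)^{-i}(3\eta)^{1-3\theta}$. For $i\le\theta q$ we have $\varrho^{-i}\le\eta^{-\theta}$, and the claim follows. ∎

**Lemma 7.** *Let $0<\delta\le N^{-12}$, and let $x_0,\dots,x_N$ be any sequence in the unit ball with $\delta$-rank at most $r$. Suppose that $\|\bar x_j-x_j\|\le\delta$ for $j\le n$, and that $m\ge1$ in step 1. Then the forecast satisfies*

$$\|y_j-x_j\|\le N^{5/2}\delta^{3/4}\qquad(n<j\le n+km).$$

*Proof.* Call a sequence of the form

$$f_i=\sum_u\langle\phi_u,x_{u+im}\rangle,\qquad |i|<q,\qquad\sum_u\|\phi_u\|\le1,$$

an *observable* if all its indices lie in $[0,N]$. An observable is bounded by $1$. Applying (1) to the pair $(am,\,u-bm)$ shows that $(f_{a-b})$ is entrywise within $\delta$ of a matrix of rank at most $r$.

Our choice of $k$ gives $40^{k-1}\le N^{3/10}\le\delta^{-1/40}$. So for $\delta\le\eta\le1/3$, Lemma 6 gives

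$$\max_{i<0}|f_i|\le\eta\quad\Longrightarrow\quad\max_{0\le i<k}|f_i|\le3q\,\delta^{-1/40}\eta^{9/10}.\tag{4}$$

We use (4) twice. In both uses, the indices lie in $[n-3qm,n+qm]\subset[0,N]$.

*The filter fits the past.* Give $\mathcal H^J$ the averaged inner product. Put $h_i=(x_{j+im})_{j\in J}$, and define $\bar h_i$ likewise from $\bar x$ for $i\le0$. Let $\sigma^2$ be the minimum of (3), and let $e=\bar h_0-\sum_lc_l\bar h_{-k-l}$. The normal equations give

$$\langle e,\bar h_{-k-l}\rangle=\delta^2c_l,\qquad\langle e,\bar h_0\rangle=\|e\|^2+\delta^2\|c\|_2^2=\sigma^2.$$

If $\sigma>0$, then $f_i=\langle e,h_{i-k+1}\rangle/\sigma$ is an observable. Since $\delta|c_l|\le\sigma$, it satisfies $|f_i|\le2\delta$ for $i<0$. Also $f_{k-1}\ge\sigma-\delta$. By (4),

$$\sigma\le7q\,\delta^{7/8},\qquad1+\|c\|_1\le1+\sqrt q\,\sigma/\delta\le B:=8q^{3/2}\delta^{-1/8}.$$

These bounds are trivial if $\sigma=0$.

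*The fit extends to the future.* Let $\rho_j=x_j-\sum_lc_lx_{j-(k+l)m}$. For $j\in J$,

$$\|\rho_j\|\le\sqrt{qm}\,\sigma+B\delta\le2\sqrt m\,B\delta.$$

Fix a unit vector $v$ and an index $n<j_0\le n+m$. Then $f_i=\langle v,\rho_{j_0+im}\rangle/B$ is an observable, and $j_0+im\in J$ for $-q<i<0$. Apply (4) with $\eta=2\sqrt m\,\delta$. Since $v$ and $j_0$ are arbitrary,

$$\|\rho_j\|\le48q^{5/2}m^{1/2}\delta^{3/4}\qquad(n<j\le n+km).$$

Finally, $\|y_j-x_j\|\le\|\rho_j\|+B\delta\le56(qm)^{5/2}\delta^{3/4}$. The lemma follows from $6qm\le N$ and $56<6^{5/2}$. ∎

**Proof of Theorem 1.** *Accuracy.* Put $\zeta=N^{5/2}\delta^{3/4}$, so that $\delta\le\zeta<1/M$. Let $e_j=\bar x_j-x_j$, and suppose that $\|e_i\|\le\delta$ for all $i\le j$.

Each $y_i$ with $i\le j$ is either $\bar x_i$ or a forecast from earlier states. By Lemma 7, $\|y_i-x_i\|\le\zeta$. Equation (2) gives $e_{i+1}=DS_i(x_i)e_i+\xi_i$, where

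$$\xi_i=\big[S_i(y_i)+DS_i(y_i)(x_i-y_i)-S_i(x_i)\big]+\big[DS_i(y_i)-DS_i(x_i)\big]e_i.$$

By (A2), $\|\xi_i\|\le\frac32M\zeta^2$. Since $e_0=0$, assumption (A3) yields

$$\|e_{j+1}\|\le\tfrac32\kappa MN^6\delta^{3/2}\le\delta.$$

This closes the induction.

*Number of sweeps.* At most $6q$ sweeps have $m=0$. Every other sweep advances by at least $\beta\min(n,N-n)$, where $\beta=k/(6q)$. While $n\le N/2$, it multiplies $n$ by at least $1+\beta$. Afterwards it multiplies $N-n$ by at most $1-\beta$. Since $k\ge(\ln N)/13$, the total is $O(q+\beta^{-1}\ln N)=O(q)$.

*Cost.* The windows are disjoint, so each step is evaluated once. The scans cost $O(D^3)$ per step and have depth $O(\log N\log 2D)$. The normal equations of (3) take $O(q^3mD)$ operations to form. They can be solved in work $O(q^4)$ and depth $O(\log^2q)$ (Csanky, 1976). A sweep that uses them has $q\le N$ and advances at least $m$ steps, which gives the stated bounds. ∎

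**Unknown rank.** When $r$ is large enough, the output satisfies

$$\|\bar x_{j+1}-S_j(\bar x_j)\|\le2M\zeta^2\le\delta/(\kappa N).$$

Conversely, any sequence starting at $x_0$ with residuals at most $\delta/(\kappa N)$ has error at most $2\delta$. This follows by the same induction, because $\delta+2\kappa NM\delta^2\le2\delta$. We may therefore start from $r=\lceil\ln N\rceil$ and double $r$ until this test passes, rejecting any run that leaves the domain of a step map.

**Proof of Theorem 2.** This is a standard pointer-chasing argument. Choose a set $\mathcal C$ of at least $10r^2W+r$ unit vectors at mutual distance at least $1/2$. This is possible with $D=O(\log(rW))$. Fix $x_0\in\mathcal C$, and draw $x_1,\dots,x_{r-1}$ from the remaining vectors without replacement.

Let $\chi$ be smooth, equal to $1$ on the ball of radius $1/10$, and supported in the ball of radius $1/5$. Put

$$S(x)=\sum_{j=0}^{r-2}\chi(x-x_j)\,x_{j+1}.$$

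The orbit is $x_0,\dots,x_{r-1},0,0,\dots$, and $DS$ vanishes within distance $1/10$ of it. Only the rows $i<r$ of $(x_{i+j})$ are nonzero, so the rank is at most $r$.

Fix the random choices of the algorithm, and treat its output as a query in round $r-1$. Consider the run in which round $t$ is answered using only the terms $j<t$ of $S$. Its queries in round $t$ depend only on $x_0,\dots,x_{t-1}$. Each of them lies within $1/5$ of some $x_j$ with $j\ge t$ with probability at most $r/(|\mathcal C|-r)$.

With probability at least $9/10$, this never happens. The modified run then coincides with the true run, and its output misses $x_{r-1}$. ∎

## Appendix B: Compressed Evaluation

Pad sequences with zeros to length $2^L$, where $L=\lceil\log_2(N+1)\rceil$. View a sequence as a tensor whose indices are the vector component and then the binary digits of $j$, least significant first. We use three facts about tensor trains.

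1. Sums and entrywise products add and multiply ranks, respectively. These operations, inner products and the evaluation of an entry take time polynomial in the ranks, the mode sizes and $L$ (Oseledets, 2011).
2. Shifts, restrictions to an interval and cumulative sums multiply ranks by a bounded factor. Indeed, their matrix entries are computed from the digits by automata that store only a carry or the state of a comparison.
3. If each of the $L$ unfoldings is within $\eta$ of rank $s$ in Frobenius norm, then rounding finds, in polynomial time, a train of rank at most $s$ within $\sqrt L\,\eta$ (Oseledets, 2011, Theorem 2.2 and Section 3).

**Proof of Theorem 3.** Put $\delta_1=4N\delta$ and $\zeta=RN^{5/2}\delta_1^{3/4}$. We follow the schedule of Algorithm 1. We maintain a train $\bar z$ of rank at most $r+1$ with $\|\bar z_j-z_j\|\le\delta_1$ for $j\le n$. The notation $O_*$ hides absolute powers of $RN$.

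*Forecast.* If $m\ge1$, apply Lemma 7 to $z/R$ with tolerance $\delta_1$. If $m=0$, advance $\bar x_n$ and $\bar\Phi_n$ by one step and invert the resulting matrix, with error $O_*(\delta_1)\le\zeta$. In either case, keeping the stored past, we obtain $(y_j,P_j,Q_j)$ within $\zeta$ of $z_j$ for all $j\le n'$.

*Correction.* For $j\le n'$, compute

$$
\begin{aligned}
x_j^+&=y_j+P_j\Big[x_0-y_0+\sum_{i<j}Q_{i+1}\big(S(y_i)-y_{i+1}\big)\Big],\\
P_j^+&=P_j+P_j\Big[I-P_0+\sum_{i<j}Q_{i+1}\big(DS(x_i^+)P_i-P_{i+1}\big)\Big],\\
Q_j^+&=2Q_j-Q_jP_j^+Q_j.
\end{aligned}
$$

The error $e_j=x_j-y_j$ satisfies

$$e_{j+1}=\Phi_{j+1}\Phi_j^{-1}e_j+\big(S(y_j)-y_{j+1}\big)+O_*(\zeta^2).$$

By Duhamel's formula, the first line would give $x_j$ up to $O_*(\zeta^2)$ if $P,Q$ were replaced by $\Phi,\Phi^{-1}$. The defects are $O_*(\zeta)$, so this replacement changes the result by $O_*(\zeta^2)$. Hence $x_j^+=x_j+O_*(\zeta^2)$.

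The same argument applied to $\Phi_j-P_j$ gives $P_j^+=\Phi_j+O_*(\zeta^2)$. For the third line, use

$$\Phi^{-1}-(2Q-Q\Phi Q)=(\Phi^{-1}-Q)\Phi(\Phi^{-1}-Q).$$

The corrected triple therefore has error $O_*(\delta^{3/2})$, which is at most $\delta$ when $C_0$ is large.

*Rounding.* Consider $z_j\mathbf 1_{j\le n'}$. The columns of any unfolding are consecutive dyadic blocks of this sequence. By (1), the complete blocks are within $\delta$ per time node of an $r$-dimensional space, and at most one nonzero block is incomplete.

Each unfolding of the corrected sequence is thus within $2\sqrt{N+1}\,\delta$ of rank $r+1$. After rounding, the error at any node is at most $\delta+2\sqrt{L(N+1)}\,\delta\le\delta_1$. This restores the invariant.

*Cost.* The fit uses $O(q^2)$ inner products of shifted and restricted trains. The forecast has rank $O(q(r+1))$. The correction consists of sums of polynomially many terms, cumulative sums, and products whose number of factors is bounded in terms of the degree of $S$. All intermediate ranks are therefore polynomial in $q$ and $D$. There are $O(q)$ rounds. ∎

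## Appendix C: Proofs for the Applications

In each case the solution is bounded and the time-one map has bounded second derivative near it. We show that $\kappa=O(T)$. Theorem 1 then applies with $N=T$ and $\delta$ of order a fixed negative power of $T$, and it remains to bound the rank.

### C.1 Invariant tori

**Proof of Theorem 4(a).** We use the frame of de la Llave et al. (2005). Let $\mathcal J$ be the symplectic matrix, let $U=DK$, and put

$$G=[\,U,\ \mathcal JU(U^\top U)^{-1}\,].$$

The torus is Lagrangian, so $U^\top\mathcal JU=0$ and $G$ is invertible. The tangent flow maps $U(\vartheta)$ to $U(\vartheta+t\omega)$ and preserves the symplectic form. In the frame $G$ it is therefore block upper triangular with identity diagonal blocks.

The remaining block is an additive cocycle, so it is the integral along the orbit of an analytic function $\Gamma$. Thus

$$\Phi(t)=G(\vartheta_0+t\omega)\begin{pmatrix}I&\int_0^t\Gamma(\vartheta_0+s\omega)\,ds\\0&I\end{pmatrix}G(\vartheta_0)^{-1}.$$

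This holds for every $\vartheta_0$, and hence $\kappa=O(T)$.

Truncate the Fourier series of $K$, $G$ and $\Gamma$ at order $\Lambda=O(\log(T/\delta))$. On $[0,T]$, both $X$ and $\Phi$ are then within $\delta$ of combinations of

$$e^{it\nu\cdot\omega}\quad\text{and}\quad t\,e^{it\nu\cdot\omega},\qquad\|\nu\|_\infty\le2\Lambda.\tag{5}$$

These functions span a translation-invariant space of dimension $O(\Lambda^d)$. Small divisors affect only the coefficients, which (1) does not restrict. So $r=O(\log^dT)$. ∎

### C.2 Normal forms

In Theorems 4(b) and 5(a), divide the unknown by $\varepsilon$. We normalize so that the initial state has norm at most $1$. The cited theorems then provide, for small $\varepsilon$, a change of variables $X=\Psi(w)$ that is holomorphic and within $1/10$ of the identity on the complexified ball of radius $6$. On the real ball of radius $3$, the equation becomes

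$$\dot w_\ell=i\big(\omega_\ell+\Omega_\ell(w)\big)w_\ell+E_\ell(w).\tag{6}$$

Here each $\Omega_\ell$ is a real smooth function of the actions $|w_1|^2,|w_2|^2,\dots$. The field $V(w)=(i\Omega_\ell(w)w_\ell)_\ell$ is bounded in $C^2$ uniformly in $\varepsilon$, and $\|E\|_{C^1}\le\mu$. The size of $\mu$ is as follows.

- Near a Diophantine elliptic equilibrium, one may take $\mu=\exp(-\varepsilon^{-b'})$ for some $b'>0$ (Giorgilli et al., 1989; Delshams and Gutiérrez, 1996).
- For Klein–Gordon with almost every mass, one may take $\mu=O(\varepsilon^P)$ for any fixed $P$, in every sufficiently regular Sobolev space. The transformation does not depend on the Sobolev index (Bambusi and Grébert, 2006, in the form given by Bambusi, 2008).

Taking $b=b'/2$ in the first case, or $P$ large in the second, makes $\mu$ smaller than any prescribed power of $1/T$.

**Lemma 8.** *Let $\mathcal R^t$ be the flow of (6) with $E=0$. Suppose that $\|w(0)\|\le2$ and that $\mu T^4$ is sufficiently small. On $[0,T]$, the solution is within $O(T^2\mu)$ of $\mathcal R^tw(0)$. Its linearized propagators have norm $O(T)$, and they differ by $O(T^5\mu)$ from those of $\mathcal R^t$ along $\mathcal R^tw(0)$.*

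*Proof.* If $w$ has nonnegative entries, the direction $ie_\ell$ changes no action to first order. Hence $DV(w)(ie_\ell)=-\Omega_\ell(w)e_\ell$. Since $\Omega$ depends only on the moduli, the $C^2$ bound gives

$$\sup_\ell|\Omega_\ell(w)-\Omega_\ell(w')|\le C\|w-w'\|.$$

Thus $\mathcal R^t(w)=(e^{it(\omega_\ell+\Omega_\ell(w))}w_\ell)_\ell$ preserves norms and is $C(1+t)$-Lipschitz.

By Duhamel's formula and Grönwall's inequality, the two flows differ by $O(\mu)$ in $C^1$ on the ball of radius $5/2$, for times at most $1$. Telescoping over unit steps gives the first estimate, which also keeps the solution in that ball.

The one-step Jacobians along the two orbits then differ by $O(T^2\mu)$. Let $\kappa'$ be the largest norm of a perturbed propagator. Telescoping again bounds the difference of propagators by $CT^4\mu\kappa'$. Hence $\kappa'\le CT+CT^4\mu\kappa'$, which gives the other two estimates. ∎

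By Cauchy's estimate, $D\Psi$ and its inverse are bounded on the ball of radius $3$. Therefore $\kappa=O(T)$, and $X(t)$ is within $O(T^2\mu)$ of $K(t\tilde\omega)$, where

$$K(\vartheta)=\Psi\big((e^{i\vartheta_\ell}w_\ell(0))_\ell\big),\qquad\tilde\omega=\omega+\Omega(w(0)).\tag{7}$$

**Proof of Theorem 4(b).** The map $K$ is holomorphic and uniformly bounded for $|\operatorname{Im}\vartheta_\ell|\le1$. Truncating its Fourier series gives $r=O(\log^dT)$. ∎

**Proof of the last claim of Theorem 4.** In case (a), the tangent flow has the approximation (5). The same holds in case (b), with $\tilde\omega$ in place of $\omega$. This follows from Lemma 8, the analyticity of $D\Psi$, and the identity

$$D\mathcal R^t(w)v=e^{it\tilde\omega}\big(v+it\,(D\Omega(w)v)\,w\big),\tag{8}$$

where products are taken coordinatewise. Symplecticity gives $\Phi^{-1}=-\mathcal J\Phi^\top\mathcal J$. So on any uniform grid, the triple $(X,\Phi,\Phi^{-1})$ has rank $O(\log^dT)$ at any fixed inverse-polynomial accuracy.

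Take $N=T^2$ steps of length $1/T$, with $R=O(T)$ and $\delta=T^{-p'}$ for a large fixed integer $p'$. Let $S$ be the Taylor method of order $2p'+1$. It is a polynomial map whose degree does not depend on $T$. Its $C^1$ local error is $O(T^{-2p'-2})$, so both defects in Theorem 3 are at most $\delta^2$ for large $T$. That theorem gives the claim. ∎

### C.3 Infinite-dimensional tori

**Lemma 9.** *Let $K$ be as in (7), with $w(0)$ in a weighted $\ell^2$ space. Suppose that $\Psi$ is holomorphic and bounded within a fixed complex distance of the torus $\{(e^{i\vartheta_\ell}w_\ell(0))_\ell\}$. Suppose also that $\|(\ell^Aw_\ell(0))_\ell\|\le C_A$ for every $A$. Then, for every $\alpha>0$, the map $K$ is uniformly within $\delta$ of a trigonometric polynomial with $O(\delta^{-\alpha})$ terms.*

*Proof.* Choose $0<\beta<1$ with $\beta/(1-\beta)\le\alpha$, and choose $A>1/\beta$. Giving the angles imaginary parts of size at most $\sigma_\ell$ moves a point of the torus by at most $\|((e^{\sigma_\ell}-1)w_\ell(0))_\ell\|$.

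Take $\sigma_\ell=A\ln\ell$ for $\ell>\ell_0$, and let $\sigma_\ell$ be a small positive constant for $\ell\le\ell_0$. If $\ell_0$ is large in terms of $C_{A+1}$, the displaced point stays in the domain of $\Psi$. Shifting contours gives $\|\hat K(\nu)\|\le Ce^{-\sum\sigma_\ell|\nu_\ell|}$ for every finitely supported $\nu$. Hence

$$\sum_\nu\|\hat K(\nu)\|^\beta\le C\prod_\ell\frac{1+e^{-\beta\sigma_\ell}}{1-e^{-\beta\sigma_\ell}}<\infty.$$

The Fourier series thus converges absolutely to $K$. Keeping its $r$ largest terms leaves an error $O(r^{1-1/\beta})$. ∎

**Proof of Theorem 5.** (a) The transformation is analytic and tangent to the identity in each sufficiently regular Sobolev space. So the higher norm of $w(0)$ used in Lemma 9 is bounded uniformly for small $\varepsilon$. Lemmas 8 and 9 give $\kappa=O(T)$ and $r=O(\delta^{-\alpha})$. Choose $\alpha$ so small that this is $O(T^\gamma)$.

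(b) We use two published results.

- There is a real-analytic diffeomorphism $\Psi$ from $h^{1/2}=\{w:\sum\ell|w_\ell|^2<\infty\}$ onto the mean-zero part of $L^2$. It identifies smooth functions with rapidly decreasing sequences, and it conjugates KdV to (6) with $E=0$ (Kappeler and Pöschel, 2003).
- The frequency correction $\Omega:h^{1/2}\to\ell^\infty$ is real analytic (Kappeler and Molnar, 2018).

The time-one map is therefore real analytic. The torus through $w(0)$ is compact, which gives (A2) and a bounded holomorphic extension of $\Psi$ to a neighbourhood of fixed width. It also bounds $D\Omega$, $D\Psi$ and $(D\Psi)^{-1}$ on the torus, so (8) gives $\kappa=O(T)$. The solution equals $K(t\tilde\omega)$, and Lemma 9 gives $r=O(T^\gamma)$ as in (a). ∎
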